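\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{Maxima of mixtures with a truncated heavy-tailed impurity:\\ all limit laws under a sharp symmetry condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linearly normalised maxima of a mixture of two laws. The first belongs to the Gumbel domain of attraction and has infinite right endpoint. The second is a regularly varying impurity whose weight tends to zero and whose truncation level tends to infinity. Under a local symmetry condition on the impurity, which holds for every eventually monotone density, we find all non-degenerate limit laws and give a necessary and sufficient condition for convergence to each of them. The list consists of the Gumbel law and two two-parameter families. This extends and corrects a theorem of Panov and Morozova. The symmetry condition is sharp: whenever it fails, some array has a limit outside the list. We also construct a single smooth, asymptotically Pareto impurity for which every distribution on the line is a limit law.
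\end{abstract}

\section{Introduction}
Let a distribution function \(F_1\), the \emph{background}, be contaminated by a small proportion \(\eps\) of a heavy-tailed law \(F_2\), the \emph{impurity}, cut off at a high level \(M\):
\begin{equation}\label{model}
F(x;\eps,M)=(1-\eps)F_1(x)+\eps\,\frac{F_2(\min(x,M))}{F_2(M)},\qquad \bar F_2(x)=x^{-\alpha}L(x).
\end{equation}
Here \(\bar F=1-F\), \(\alpha>0\), and \(L\) is slowly varying. The value \(M=\infty\) means that there is no truncation. For each \(n\), take independent variables
\begin{equation}\label{array}
X_{n1},\dots,X_{nk_n}\sim F(\,\cdot\,;\eps_n,M_n),\qquad k_n\to\infty,\quad \eps_n\to0,\quad M_n\to\infty,
\end{equation}
and put \(Z_n=\max_j X_{nj}\). The three sequences need not be monotone. We call a distribution function \(H\) a \emph{limit law} of the array if there are \(s_n>0\) and \(c_n\in\R\) such that
\begin{equation}\label{limit}
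\P\{Z_n\le c_n+s_nx\}\to H(x)\quad\text{at all continuity points of }H.
\end{equation}
The problem is to find all non-degenerate limit laws and to decide when each of them occurs.

Sums in models of this kind were treated by Grabchak and Molchanov \cite{GM} and by Panov \cite{P17}. Chakrabarty and Samorodnitsky \cite{CS} introduced the soft, intermediate and hard regimes of truncation. For maxima, the closest work is that of Panov and Morozova \cite{PM}.\footnote{All references to \cite{PM} concern the arXiv version of March 2021.} They take the Weibull background \(\bar F_1(x)=e^{-\lambda x^\tau}\) and a continuous \(L\) with a limit in \([0,\infty]\). Their Theorem~2 lists six limits: Gumbel, Fr\'echet and four special distributions I--IV. It also asserts that in three further cases no normalisation gives a non-degenerate limit. The rate conditions used there do not cover all arrays; for instance, \(k_n\eps_n=(\log k_n)^{\alpha/\tau}\log\log k_n\) satisfies none of them. We shall see, moreover, that the list is incomplete and that the assertion of non-existence fails already for the Pareto impurity.

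Two other lines of research are related to ours. Cao and Zhang \cite{CZ} obtained products of extreme value laws as limits of maxima over several fixed sources. Hu et al.\ \cite{Hu} found such products, and left-truncated laws, under power normalisation. In these papers each source has a fixed distribution in a domain of attraction, whereas our impurity changes with \(n\). Beirlant, Fraga Alves and Gomes \cite{BFG} and Beirlant, Fraga Alves and Reynkens \cite{BFR} developed inference for a single law truncated at a growing level. As noted in \cite{BFR} and \cite[Appendix~C]{PM}, a smooth law truncated at a fixed level has extreme value index \(-1\). The reversed exponential law is therefore to be expected among the limits, and a related exponential term appears in \cite[Theorem~2]{BFR}.

In Sections~\ref{sec:soft}--\ref{sec:ex}, the background is any law in the Gumbel domain of attraction with infinite right endpoint, and \(L\) need not be continuous or have a limit. Section~\ref{sec:soft} solves the problem for every such impurity when truncation is absent, soft or intermediate (Theorem~\ref{thm1}).

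Our main result, Theorem~\ref{thm2} in Section~\ref{sec:main}, covers all arrays~\eqref{array} under a local symmetry condition (S) on \(F_2\). It gives all limit laws and the exact conditions for each. Four of the families obtained are absent from \cite{PM}.

In Section~\ref{sec:sharp} we prove that (S) is necessary for this list to be complete (Theorem~\ref{thm3}), and that without (S) a single smooth impurity can produce every distribution as a limit (Theorem~\ref{thm4}). Section~\ref{sec:ex} contains explicit examples and a comparison with \cite{PM}. Section~\ref{sec:rv} treats a regularly varying background whose tail index exceeds \(\alpha\). The proofs are collected in the appendices.

\section{Gumbel-RV mixture without hard truncation}\label{sec:soft}
Except in Section~\ref{sec:rv} and Appendix~\ref{app:rv}, \(F_1\) belongs to the maximum domain of attraction of \(\Lambda(x)=\exp\{-e^{-x}\}\), and \(\bar F_1(x)>0\) for all \(x\). The Weibull, normal, gamma and lognormal laws are examples. We use the following standard facts \cite[Section~3.3.3]{EKM}. There is a positive, absolutely continuous function \(a\) with \(a'(x)\to0\) such that
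\begin{equation}\label{repr}
\bar F_1(x)\sim A\exp\Bigl\{-\int_{x_0}^x\frac{dt}{a(t)}\Bigr\},\qquad
\frac{\bar F_1(x+ya(x))}{\bar F_1(x)}\to e^{-y}\quad(y\in\R)
\end{equation}
as \(x\to\infty\), for some \(A,x_0>0\). With \(F^{\leftarrow}(t)=\inf\{x:F(x)\ge t\}\), the sequences
\[
b_n=F_1^{\leftarrow}(1-1/k_n),\qquad a_n=a(b_n)
\]
satisfy \(b_n\to\infty\), \(a_n/b_n\to0\) and \(k_n\bar F_1(b_n+a_ny)\to e^{-y}\).

Let \(\mu\) be the measure with distribution function \(F_2\), with the convention \(\mu(u,v]=0\) for \(u\ge v\). Put
\begin{equation}\label{pq}
N_n=\frac{k_n\eps_n}{F_2(M_n)},\qquad \mu_n=N_n\mu,\qquad p_n=\mu_n(M_n,\infty),\qquad q_n=\mu_n(b_n,M_n].
\end{equation}
The number \(p_n\) measures the strength of truncation. In the terminology of \cite{CS}, truncation is soft if \(p_n\to0\) and hard if \(p_n\to\infty\). The number \(q_n\) is the expected count of impurity observations above the typical maximum \(b_n\) of the background.

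For \(p\in[0,\infty)\) and \(q\in(0,\infty]\), define
\begin{equation}\label{Hpq}
H_{p,q}(x)=\exp\{-(x^{-\alpha}-p)_+\}\,\1\{x\ge(p+q)^{-1/\alpha}\},\qquad x>0,
\end{equation}
and \(H_{p,q}(x)=0\) for \(x\le0\). In particular, \(H_{0,\infty}\) is the Fr\'echet law.

\begin{theorem}\label{thm1}
Let \(\bar F_2\) be any regularly varying tail of index \(-\alpha\), and let \((p_n)\) be bounded. The array~\eqref{array} has a non-degenerate limit law if and only if one of the following holds.
\begin{enumerate}[(i)]
\item \(q_n\to0\). The limit is \(\Lambda\), with \(c_n=b_n\) and \(s_n=a_n\).
\item \(p_n\to p\) and \(q_n\to q\in(0,\infty]\). The limit is \(H_{p,q}\), with
\begin{equation}\label{normF}
c_n=0,\qquad s_n=F_2^{\leftarrow}(1-1/N_n).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:1}. \end{proof}

\section{Gumbel-RV mixture with arbitrary truncation}\label{sec:main}
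When \(p_n\to\infty\), the largest impurity observation lies within \(o(M_n)\) of \(M_n\). Regular variation does not determine the shape of \(\mu\) on such short intervals. However, this shape matters only where the impurity is not hidden by the background.

Call a sequence of bounded intervals \(I_n=(u_n,v_n]\) \emph{visible} if
\[
u_n\to\infty,\qquad \frac{v_n}{u_n}\to1,\qquad \frac{\mu(I_n)}{\bar F_1(u_n)}\to\infty .
\]
Write \(I^-=(u,(u+v)/2]\) for the left half of \(I=(u,v]\). Our condition is
\[
\tag{S}\label{S}
\frac{\mu(I_n^-)}{\mu(I_n)}\to\frac12\qquad\text{for every visible sequence }(I_n).
\]
It involves only \(F_1\) and \(F_2\). It is modelled on the symmetry condition from the theory of quasiconformal maps, see Carleson \cite{Car} and Gardiner and Sullivan \cite{GS}.

Condition~\eqref{S} holds if \(F_2\) eventually has a regularly varying density, since the ratio of the supremum to the infimum of that density over \(I_n\) tends to one. By the monotone density theorem \cite[Theorem~1.7.2]{BGT}, this covers all eventually monotone densities, such as the Pareto, Burr and Student ones. Furthermore, \eqref{S} is preserved if \(\bar F_2\) is changed by \(O(\bar F_1)\), because \(\mu(I_n)\) and \(\mu(I_n^-)\) then change by \(O(\bar F_1(u_n))\). So it does not require \(F_2\) to be continuous.

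We need two more sequences:
\begin{equation}\label{rrho}
r_n=\frac{M_n-b_n}{a_n},\qquad \rho_n=\mu_n(m_n-a_n,m_n],\quad\text{where } m_n=\min(b_n,M_n).
\end{equation}
They give the position of the truncation level and the intensity of the impurity, both on the scale of the background maximum. We extend the family~\eqref{Hpq} to \(p=\infty\) by
\[
H_{\infty,q}(x)=e^{\min(x,0)}\,\1\{x\ge-q\},\qquad q\in(0,\infty],
\]
and introduce a second family,
\[
G_{r,\rho}(x)=\exp\{-e^{-x}-\rho\,(r-x)_+\},\qquad r\in\R,\quad\rho\in(0,\infty].
\]
We use the convention \(\infty\cdot0=0\), so that \(G_{r,\infty}(x)=\Lambda(x)\1\{x\ge r\}\). Let \(\mathcal L\) be the list consisting of \(\Lambda\), all \(G_{r,\rho}\), and all \(H_{p,q}\) with \(p\in[0,\infty]\), \(q\in(0,\infty]\). Its members are of pairwise different types (Lemma~\ref{lem:types}). Table~\ref{tab} shows where each of them occurs.

\begin{table}[ht]
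\centering
\caption{Limit laws under~\eqref{S}, in terms of the limits \(p,q,r,\rho\) of the sequences~\eqref{pq} and~\eqref{rrho}. Names used in \cite{PM} are in brackets. Starred laws do not appear in \cite[Theorem~2]{PM}.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\hline
\(r=-\infty\) & \multicolumn{3}{c}{\(\Lambda\)}\\ \hline\hline
 & \(\rho=0\) & \(0<\rho<\infty\) & \(\rho=\infty\)\\ \hline
\(r\in\R\) & \(\Lambda\) & \(G_{r,\rho}\) * & \(G_{r,\infty}\) *\\ \hline\hline
 & \(q=0\) & \(0<q<\infty\) & \(q=\infty\)\\ \hline
\(r=\infty,\ p=0\) & \(\Lambda\) & \(H_{0,q}\) (I) & \(H_{0,\infty}\) (Fr\'echet)\\
\(r=\infty,\ 0<p<\infty\) & \(\Lambda\) & \(H_{p,q}\) (III) & \(H_{p,\infty}\) (II)\\
\(r=\infty,\ p=\infty\) & \(\Lambda\) & \(H_{\infty,q}\) * & \(H_{\infty,\infty}\) *\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm2}
Assume~\eqref{S}. The array~\eqref{array} has a non-degenerate limit law if and only if one of the following holds.
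\begin{enumerate}[(i)]
\item \(\min(e^{r_n},\,q_n+\rho_n)\to0\). The limit is \(\Lambda\), with \(c_n=b_n\) and \(s_n=a_n\).
\item \(r_n\to r\in\R\) and \(\rho_n\to\rho\in(0,\infty]\). The limit is \(G_{r,\rho}\), with \(c_n=b_n\) and \(s_n=a_n\).
\item \(r_n\to\infty\), \(p_n\to p\in[0,\infty]\) and \(q_n\to q\in(0,\infty]\). The limit is \(H_{p,q}\). For \(p<\infty\) the normalisation is~\eqref{normF}. For \(p=\infty\) it is
\begin{equation}\label{normH}
c_n=M_n,\qquad
s_n=\begin{cases}(M_n-b_n)/q,& q<\infty,\\ \sup\{h\ge0:\mu_n(M_n-h,M_n]\le1\},& q=\infty.\end{cases}
\end{equation}
\end{enumerate}
Every subsequence of an array~\eqref{array} has a further subsequence with a limit law in \(\mathcal L\). For any given \(k_n\to\infty\), every member of \(\mathcal L\) is the limit law for some \(\eps_n\to0\) and \(M_n\to\infty\).
\end{theorem}
\begin{proof} See Appendix~\ref{app:2}. \end{proof}

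Since a non-degenerate limit law is unique up to type, each condition in Theorem~\ref{thm2} is necessary and sufficient for the particular law that it names.

\section{Sharpness of the symmetry condition}\label{sec:sharp}
For every fixed pair \(F_1,F_2\), condition~\eqref{S} is also necessary for the classification.

\begin{theorem}\label{thm3}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item Condition~\eqref{S} holds.
\item Every non-degenerate limit law of every array~\eqref{array} has the type of a member of \(\mathcal L\).
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:3}. \end{proof}

The main point is that a failure of~\eqref{S} always produces an additional non-degenerate limit, and not merely an array without a limit. We obtain this law by rescaling \(\mu\), as in the theory of tangent measures of Preiss \cite{Pr}, at nearly the largest scale on which symmetry fails.

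Smoothness of \(F_2\) and convergence of \(L\) cannot replace~\eqref{S}. In fact, they do not restrict the limit law at all.

\begin{theorem}\label{thm4}
For every \(\alpha>0\) there is a law \(F_2\) with a positive \(C^\infty\) density on \([1,\infty)\) and \(\bar F_2(x)\sim x^{-\alpha}\) which has the following property. Let \(k_n\to\infty\) and \(\eps_n\to0\) satisfy
\begin{equation}\label{gam}
b_n=o\bigl((k_n\eps_n)^\gamma\bigr)\quad\text{for some rational }\gamma\in(0,1/\alpha).
\end{equation}
Then for every distribution function \(H\) on \(\R\) there is a sequence \(M_n\sim(k_n\eps_n)^\gamma\) such that \(H\) is a limit law of the array~\eqref{array}.
\end{theorem}
\begin{proof} See Appendix~\ref{app:4}. \end{proof}

The construction inserts a countable dense family of shapes into one distribution. This device goes back to Doeblin's universal laws. Related results are those of Green \cite{Gr} on subsequential limits of i.i.d.\ maxima and of O'Neil \cite{ON} on tangent measures. In Theorem~\ref{thm4}, the law \(F_2\) itself lies in the Fr\'echet domain of attraction, and convergence holds along the whole prescribed sequence \(k_n\), for example \(k_n=n\).

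\section{Examples with the Weibull background}\label{sec:ex}
Let \(\bar F_1(x)=e^{-\lambda x^\tau}\), and let \(F_2\) have a regularly varying density, which is then asymptotic to \(\alpha\bar F_2(x)/x\). We have \(b_n=(\lambda^{-1}\log k_n)^{1/\tau}\) and \(a_n=b_n/(\tau\log k_n)\). Moreover, \(r_n\to r\in[-\infty,\infty]\) if and only if \(\lambda M_n^\tau-\log k_n\to r\). For finite \(r\),
\[
\rho_n\sim\frac{\alpha\lambda^{\alpha/\tau}}{\tau}\cdot\frac{k_n\eps_nL(b_n)}{(\log k_n)^{1+\alpha/\tau}} .
\]
So for constant \(L\) there is a second critical size \((\log k_n)^{1+\alpha/\tau}\) of \(k_n\eps_n\), in addition to the size \((\log k_n)^{\alpha/\tau}\) found in \cite{PM}.

Conditions (A2) and (M2) of \cite{PM} require, respectively, that \(\log k_n=o((k_n\eps_n)^\beta)\) for some \(\beta\in(0,\tau/\alpha)\), and that \(M_n=o((k_n\eps_n)^{\gamma})\) for some \(\gamma\in(0,1/\alpha)\). Theorem~2 of \cite{PM} asserts that there is no non-degenerate limit if both hold and \(k_ne^{-\lambda M_n^\tau}\not\to\infty\).

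Take \(\lambda=\tau=\alpha=1\), \(\bar F_2(x)=1/x\) for \(x\ge1\), and \(k_n=n\). Write \(l_n=\log n\). Then \(b_n=l_n\), \(a_n=1\), and Theorem~\ref{thm2} gives the following limits.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
\hline
\(n\eps_n\) & \(l_n^2\) & \(l_n^3\) & \(l_n^{3/2}\) & \(l_n^2\) & \(l_n\)\\
\(M_n\) & \(l_n\) & \(l_n\) & \(l_n+\sqrt{l_n}\) & \(2l_n\) & \(l_n\)\\ \hline
limit law & \(G_{0,1}\) & \(G_{0,\infty}\) & \(H_{\infty,1}\) & \(H_{\infty,\infty}\) & \(\Lambda\)\\ \hline
\end{tabular}
\end{center}
The first four arrays are counterexamples to that assertion. The first can be checked directly:
\[
n\,\P\{X_{n1}>l_n+x\}=(1-\eps_n)e^{-x}+\frac{l_n^2}{1-1/l_n}\cdot\frac{(-x)_+}{l_n(l_n+x)}\to e^{-x}+(-x)_+ .
\]
The discrepancy comes from Step~2 of \cite[Appendix~D]{PM}. That step considers only normalisations for which \(c_n+s_nx\) stays on one side of \(M_n\) for all \(x\), while the four limits above arise with \(c_n=M_n\).

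The fifth array belongs to the case of Distribution~IV in \cite{PM}. As a weak limit, that distribution is a point mass; the non-degenerate limit is Gumbel. Distributions I--III agree with the entries of Table~\ref{tab} once they are made right-continuous.

Finally, for the Weibull background, \eqref{gam} is equivalent to (A2), and the levels \(M_n\) in Theorem~\ref{thm4} satisfy (M2). Thus every law can occur under (A2), (M2) and the assumptions on \(L\) made in \cite{PM}.

\section{RV-RV mixture with arbitrary truncation}\label{sec:rv}
The same condition governs a background with a power tail. We keep the definitions of \(b_n\), \(\mu_n\), \(p_n\) and~\eqref{S}, and put \(t_n=M_n/b_n\) and \(\kappa_n=\mu_n(b_n,\infty)\).

\begin{theorem}\label{thm5}
Let \(\bar F_1\) be regularly varying of index \(-\alpha_1\), where \(\alpha_1>\alpha\). Under~\eqref{S}, the array~\eqref{array} has a non-degenerate limit law if and only if one of the following holds.
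\begin{enumerate}[(i)]
\item \(\min(t_n,\kappa_n)\to0\). The limit is \(\exp\{-x^{-\alpha_1}\}\), \(x>0\).
\item \((t_n,\kappa_n)\to(t,\kappa)\in(0,\infty]^2\setminus\{(\infty,\infty)\}\). The limit is
\[
\exp\{-x^{-\alpha_1}-\kappa(x^{-\alpha}-t^{-\alpha})_+\},\qquad x>0.
\]
\item \(t_n\to\infty\), \(\kappa_n\to\infty\) and \(p_n\to p\in[0,\infty]\). The limit is \(H_{p,\infty}\).
\end{enumerate}
If~\eqref{S} fails, some array~\eqref{array} has a non-degenerate limit law of none of these types.
\end{theorem}
\begin{proof} See Appendix~\ref{app:rv}. \end{proof}

\section{Conclusion}
For a background in the Gumbel domain with infinite right endpoint, we have established the following.
\begin{enumerate}
\item If \((p_n)\) is bounded, regular variation of the impurity suffices for an exact classification.
\item Under~\eqref{S}, the non-degenerate limit laws over all regimes are, up to type, exactly \(\Lambda\), \(G_{r,\rho}\) and \(H_{p,q}\). An array can lack such a limit only because the sequences \(p_n,q_n,r_n,\rho_n\) oscillate.
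\item This list is complete if and only if~\eqref{S} holds. Without~\eqref{S}, a single impurity can produce all distributions.
\end{enumerate}
Condition~\eqref{S} plays the same role for a regularly varying background with a larger tail index. Backgrounds with a finite right endpoint and nonlinear normalisations are not treated here.

\appendix
\section{Auxiliary facts}\label{app:aux}
Put \(B_n(u)=k_n(1-\eps_n)\bar F_1(u)\). Then \(k_n\P\{X_{n1}>u\}=B_n(u)+\mu_n(u,M_n]\). Since \(\sup_{0\le t\le k}|(1-t/k)^k-e^{-t}|\to0\) as \(k\to\infty\), we have, uniformly in \(u\),
\begin{equation}\label{pois}
\P\{Z_n\le u\}=\exp\{-B_n(u)-\mu_n(u,M_n]\}+o(1).
\end{equation}
All limits below are computed from this formula. From \(k_n\bar F_1(b_n+a_ny)\to e^{-y}\) and monotonicity,
\begin{equation}\label{back}
\frac{u_n-b_n}{a_n}\to y\in[-\infty,\infty]\quad\Longrightarrow\quad B_n(u_n)\to e^{-y}.
\end{equation}
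Similarly, regular variation and monotonicity give, for \(u_n,v_n\to\infty\),
\begin{equation}\label{rv}
v_n/u_n\to t\in[0,\infty]\quad\Longleftrightarrow\quad \bar F_2(v_n)/\bar F_2(u_n)\to t^{-\alpha}.
\end{equation}

We also need the estimate
\begin{equation}\label{rapid}
\bar F_1(x)=o\bigl(a(x)^Cx^{-D}\bigr)\qquad\text{for all }C,D\ge0.
\end{equation}
To prove it, let \(R(x)=\int_{x_0}^x dt/a(t)\), which tends to infinity. The derivatives of \(\log a(x)\) and \(\log x\) are \(a'(x)R'(x)\) and \((a(x)/x)R'(x)\), and both are \(o(R'(x))\). Hence \(a(x)^Cx^{-D}=e^{o(R(x))}\), and \eqref{rapid} follows from~\eqref{repr}. In particular, \(\bar F_1=o(\bar F_2)\).

\begin{lemma}\label{lem:types}
The members of \(\mathcal L\) are non-degenerate and of pairwise different types.
\end{lemma}
\begin{proof}
Non-degeneracy is clear. Each \(G_{r,\rho}\) coincides with \(\Lambda\) on a right half-line. An increasing affine map between two laws from the group \(\{\Lambda,G_{r,\rho}\}\) must therefore be the identity, and then the parameters agree.

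Each \(H_{p,q}\) has either a finite right endpoint or a power tail, so its type is not in that group. Its quantile function is
\[
H_{p,q}^{\leftarrow}(e^{-t})=\psi_p(\min(t,q)),\quad t>0,\qquad\text{where }\psi_p(t)=(p+t)^{-1/\alpha},\quad\psi_\infty(t)=-t.
\]
The point \(q\) from which this function is constant is unchanged by affine maps of the law. So is the ratio \(\psi_p''/\psi_p'=-(1+1/\alpha)/(p+t)\) on \((0,q)\), which determines \(p\in[0,\infty]\).
\end{proof}

\paragraph{Reduction to subsequences.} In each classification below, a vector of parameters takes values in a compact product of extended intervals. To each of its limit points we assign a law from a list of non-degenerate laws of pairwise different types. We then prove~\eqref{limit} along every subsequence on which the vector tends to that point, with a normalisation that depends only on the assigned law.

It follows that \emph{the array has a non-degenerate limit law if and only if all limit points are assigned the same law}. Indeed, if they are, every subsequence has a further subsequence on which~\eqref{limit} holds with the same \(H,c_n,s_n\). Conversely, by the convergence to types theorem \cite[Theorem~A1.5]{EKM}, a non-degenerate limit of the whole array has the type of every assigned law.

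\section{Proof of Theorem~\ref{thm1}}\label{app:1}
By the reduction above, we may assume that \(p_n\to p<\infty\) and \(q_n\to q\in[0,\infty]\).

Let \(q=0\). Since \(a_n/b_n\to0\), for every \(x\) we have
\[
\mu_n(b_n+a_nx,\infty)=(1+o(1))\,\mu_n(b_n,\infty)\le(1+o(1))(p_n+q_n).
\]
Hence \(\mu_n(b_n+a_nx,M_n]=(\mu_n(b_n+a_nx,\infty)-p_n)_+\to0\). By \eqref{pois} and~\eqref{back}, the limit is \(\Lambda\).

Let \(q>0\). Then \(M_n>b_n\) eventually, and \(N_n\bar F_2(b_n)=p_n+q_n\to p+q>0\). Thus \(N_n\to\infty\), and \(s_n\) from~\eqref{normF} satisfies \(N_n\bar F_2(s_n)\to1\). Consequently,
\[
\mu_n(s_nx,M_n]\to(x^{-\alpha}-p)_+,\qquad x>0.
\]
By~\eqref{rv}, \(b_n/s_n\to x_*=(p+q)^{-1/\alpha}\in[0,\infty)\), and so \(a_n/s_n\to0\). By~\eqref{back}, \(B_n(s_nx)\) tends to \(\infty\) for \(x<x_*\) and to \(0\) for \(x>x_*\). The limit is \(H_{p,q}\). \qed

\section{Proof of Theorem~\ref{thm2}}\label{app:2}
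\textbf{Step 1. Local uniformity.}

\begin{lemma}\label{lem:unif}
Assume~\eqref{S}. For every visible sequence \(I_n=(u_n,v_n]\),
\begin{equation}\label{unif}
\frac{\mu(u_n,u_n+t(v_n-u_n)]}{\mu(I_n)}\to t\qquad\text{uniformly in }t\in[0,1].
\end{equation}
In particular, \eqref{unif} holds if \(u_n\to\infty\), \(v_n/u_n\to1\), \(k_n\bar F_1(u_n)=O(1)\) and \(\liminf\mu_n(I_n)>0\).
\end{lemma}
\begin{proof}
Each half of \(I_n\) has mass \((1/2+o(1))\mu(I_n)\), and its left endpoint is at least \(u_n\). So the left halves form a visible sequence, and so do the right halves. By induction, for each fixed \(j\), each of the \(2^j\) dyadic parts of \(I_n\) has mass \((2^{-j}+o(1))\mu(I_n)\). Monotonicity in \(t\) gives~\eqref{unif}. For the last assertion, note that \(k_n/N_n\to\infty\), whence
\[
\frac{\mu(I_n)}{\bar F_1(u_n)}=\frac{\mu_n(I_n)}{k_n\bar F_1(u_n)}\cdot\frac{k_n}{N_n}\to\infty.\qedhere
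\]
\end{proof}

Until the end of Step 3, assume that \((p_n,q_n,r_n,\rho_n)\to(p,q,r,\rho)\), where infinite values are allowed. We claim that if \(r>-\infty\), then
\begin{equation}\label{local}
\mu_n(b_n+a_nx,\,b_n+a_ny]\to\rho\,(y-x)\qquad\text{for all real }x<y.
\end{equation}
Choose \(K\) so large that \(W_n=(b_n-Ka_n,b_n+Ka_n]\) eventually contains both this interval and \((m_n-a_n,m_n]\). It suffices to prove~\eqref{local} along subsequences on which \(\mu_n(W_n)\to w\in[0,\infty]\). If \(w=0\), then \(\rho=0\) and the left-hand side tends to zero. If \(w>0\), Lemma~\ref{lem:unif} applies to \(W_n\). It shows that \(\rho=w/(2K)\) and that the left-hand side tends to \((y-x)w/(2K)\).

\medskip\noindent
\textbf{Step 2. Limits on the scale of the background.} Take \(c_n=b_n\) and \(s_n=a_n\), so that \(B_n(c_n+s_nx)\to e^{-x}\).

If \(r=-\infty\), then for each \(x\) we eventually have \(b_n+a_nx>M_n\). The limit is \(\Lambda\).

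If \(r\in\R\), then \eqref{local} and monotonicity give \(\mu_n(b_n+a_nx,M_n]\to\rho(r-x)_+\) for \(x\ne r\). For \(\rho>0\) the limit is \(G_{r,\rho}\). For \(\rho=0\) the limit is \(\Lambda\), and \eqref{local} also shows that \(q=0\).

If \(r=\infty\) and \(q=0\), then \eqref{local} with \(x=0\), \(y=1\) gives \(\rho\le q=0\). Using~\eqref{local} again, we get \(\mu_n(b_n+a_nx,M_n]\to0\) for every \(x\). The limit is \(\Lambda\).

\medskip\noindent
\textbf{Step 3. The case \(r=\infty\), \(q>0\).} If \(p<\infty\), Theorem~\ref{thm1} gives the limit \(H_{p,q}\). Let \(p=\infty\). Then \(d_n=M_n-b_n\) is eventually positive and finite. We use the normalisation~\eqref{normH}.

\emph{(a) Let \(q<\infty\).} We have \(\bar F_2(b_n)/\bar F_2(M_n)=1+q_n/p_n\to1\), so \(M_n/b_n\to1\) by~\eqref{rv}. Lemma~\ref{lem:unif}, applied to \((b_n,M_n]\), gives
\[
\mu_n(M_n+s_nx,M_n]\to(-x)_+,\qquad x\ge-q.
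\]
Furthermore, \((M_n+s_nx-b_n)/a_n=r_n(1+x/q)\). Hence \(B_n(M_n+s_nx)\) tends to \(0\) for \(x>-q\) and to \(\infty\) for \(x<-q\). The limit is \(H_{\infty,q}\).

\emph{(b) Let \(q=\infty\).} We first show that
\begin{equation}\label{big}
\mu_n(M_n-\theta d_n,M_n]\to\infty\qquad\text{for every }\theta\in(0,1).
\end{equation}
We may assume that \(b_n/M_n\to z\in[0,1]\). If \(z=1\), Lemma~\ref{lem:unif} shows that this mass is asymptotic to \(\theta q_n\). If \(z<1\), then by~\eqref{rv} it is asymptotic to \(p_n\{(1-\theta(1-z))^{-\alpha}-1\}\). This proves~\eqref{big}. It follows that \(s_n=o(d_n)\), and in particular \(s_n=o(M_n)\).

Next, \(s_n>0\) eventually. Otherwise \(\mu_n\{M_n\}\ge1\) along a subsequence. On it, choose \(h_n\in(0,\min(1,d_n))\) so small that the atom at \(M_n\) carries at least \(3/4\) of the mass of \((M_n-h_n,M_n]\). These intervals lie to the right of \(b_n\), so Lemma~\ref{lem:unif} applies to them, and \eqref{unif} is contradicted.

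Put \(w_n=\mu_n(M_n-s_n,M_n]\). By the definition of \(s_n\) and continuity of measures from below, \(w_n\le1\), while \(\mu_n(M_n-Ks_n,M_n]>1\) for every \(K>1\). The latter intervals eventually lie to the right of \(b_n\), so Lemma~\ref{lem:unif} applies to them. Since \(K\) is arbitrary,
\[
\mu_n(M_n-ts_n,M_n]\sim t\,w_n\qquad\text{for every }t>0.
\]
Taking \(t>1\) close to \(1\), we see that \(w_n\to1\). Finally, \((M_n+s_nx-b_n)/a_n\sim r_n\to\infty\), so \(B_n(M_n+s_nx)\to0\) for every \(x\). The limit is \(H_{\infty,\infty}\).

\medskip\noindent
\textbf{Step 4. The criterion.} Steps 2 and 3 assign a member of \(\mathcal L\) to every limit point \((p,q,r,\rho)\). By compactness, this proves the assertion about subsequences. The assigned law is \(\Lambda\) exactly when \(\min(e^r,q+\rho)=0\). It is \(G_{r,\rho}\) exactly when \(r\in\R\) and \(\rho>0\), and it is \(H_{p,q}\) exactly when \(r=\infty\) and \(q>0\). The reduction in Appendix~\ref{app:aux} now gives the criterion (i)--(iii).

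\medskip\noindent
\textbf{Step 5. All laws occur.} Fix \(k_n\to\infty\). Choosing \(\eps_n\to0\) amounts to choosing \(N_n=o(k_n)\). For \(p,q\in(0,\infty)\), take
\[
N_n=(p+q)/\bar F_2(b_n),\qquad M_n=(1+q/p)^{1/\alpha}b_n.
\]
Then \(N_n=o(k_n)\), because \(\bar F_1=o(\bar F_2)\), and \((p_n,q_n,r_n)\to(p,q,\infty)\). Letting \(p\) and \(q\) vary sufficiently slowly with \(n\), we obtain the boundary values as well. So all \(H_{p,q}\) occur.

For the remaining laws we show that
\begin{equation}\label{lower}
\mu(x,x+a(x)]/\bar F_1(x)\to\infty\qquad\text{as }x\to\infty.
\end{equation}
There is \(\eta\in(0,1)\) such that
\[
x\ge1/\eta,\quad 0<h\le\eta x,\quad \mu(x,x+h]\ge\bar F_1(x)/\eta\quad\Longrightarrow\quad\mu(x,x+h/2]\ge\tfrac14\mu(x,x+h].
\]
Indeed, counterexamples for \(\eta=1/n\) would form a visible sequence violating~\eqref{S}. Let \(x\) be large, put \(h_j=2^{-j}\eta x\), and let \(j_*\) be the first index with \(h_{j_*}\le a(x)\). Then \(h_{j_*}>a(x)/2\), and so for \(j\le j_*\)
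\[
4^{-j}\mu(x,x+h_0]\ge E(x):=\Bigl(\frac{a(x)}{2x}\Bigr)^2\mu(x,x+\eta x].
\]
By~\eqref{rapid}, \(E(x)/\bar F_1(x)\to\infty\). For large \(x\), the implication above can therefore be applied successively to \(h_0,\dots,h_{j_*-1}\). It gives \(\mu(x,x+h_{j_*}]\ge E(x)\), which proves~\eqref{lower}.

Now fix \(r\in\R\) and put \(M_n=b_n+ra_n\). By~\eqref{lower}, the intervals \(W_n\) of Step~1 with \(K=|r|+1\) are visible and \(k_n\mu(W_n)\to\infty\). Lemma~\ref{lem:unif} then gives \(k_n\mu(m_n-a_n,m_n]\to\infty\). So \(N_n=o(k_n)\) can be chosen to make \(\rho_n\) tend to any given \(\rho\in[0,\infty]\). This yields \(\Lambda\) and all \(G_{r,\rho}\). \qed

\section{Proof of Theorem~\ref{thm3}}\label{app:3}
Theorem~\ref{thm2} shows that (a) implies (b). Suppose that~\eqref{S} fails. Then there are \(\delta\in(0,1/2)\) and a visible sequence of unbalanced intervals \(I_n=(u_n,v_n]\). Here an interval \(J\) of positive mass is called \emph{unbalanced} if \(|\mu(J^-)/\mu(J)-1/2|\ge\delta\), and \emph{balanced} otherwise.

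\medskip\noindent
\textbf{Step 1. Choice of the scale.} Let \(\mu^*\) be the measure on \((0,\infty)\) with \(\mu^*(x,\infty)=x^{-\alpha}\). Fix \(\eta\in(0,1/2)\) so small that \(|\mu^*(J^-)/\mu^*(J)-1/2|\le\delta/2\) for every subinterval \(J\) of \([1-\eta,1+\eta]\) of positive length.

Let \(\mathcal J_n\) be the family of intervals \((c,c+s]\supset I_n\) with \(s\le\eta u_n\). For large \(n\) it contains \(I_n\). Choose an unbalanced member \(J_n=(c_n,c_n+s_n]\) whose length exceeds half the supremum of the lengths of all unbalanced members. Then every member of \(\mathcal J_n\) of length at least \(2s_n\) is balanced.

We have \(s_n/u_n\to0\), and hence \(c_n\sim u_n\). Otherwise, along a subsequence, \(J_n/u_n\) would converge to a subinterval of \([1-\eta,1+\eta]\) of positive length. By~\eqref{rv} and the choice of \(\eta\), \(J_n\) would then eventually be balanced.

\medskip\noindent
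\textbf{Step 2. A limit measure.} Define measures \(\nu_n\) on \(\R\) by
\[
\nu_n(x,y]=\mu(c_n+s_nx,c_n+s_ny]/\mu(J_n).
\]
Let \(j\ge1\) and \(2^js_n\le\eta u_n\). The intervals corresponding to \((0,2^j]\) and \((1-2^j,1]\) are balanced members of \(\mathcal J_n\). The left half of the first corresponds to \((0,2^{j-1}]\), and the right half of the second to \((1-2^{j-1},1]\). Since \(\nu_n(0,1]=1\), induction gives
\begin{equation}\label{doubling}
\nu_n(0,2^j],\ \nu_n(1-2^j,1]\ \in\ \bigl[(1/2+\delta)^{-j},\,2^{Cj}\bigr],\qquad C=-\log_2(1/2-\delta).
\end{equation}
By the upper bound, we may pass to a subsequence on which \(\nu_n\) converges vaguely to a locally finite measure \(\nu\). By the lower bound, \(\nu\) has infinite mass on both half-lines. Moreover, \(\nu\) is not a multiple of Lebesgue measure, since otherwise \(\mu(J_n^-)/\mu(J_n)=\nu_n(0,1/2]/\nu_n(0,1]\to1/2\).

Applying~\eqref{doubling} with the largest admissible \(j\), we also obtain, for large \(n\),
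\begin{equation}\label{poly}
\mu(J_n)\ge(s_n/u_n)^C\mu(c_n,c_n+\eta u_n/2]\ge s_n^C\,u_n^{-C-\alpha-1}.
\end{equation}

\medskip\noindent
\textbf{Step 3. The background is negligible.} We claim that for every \(K>0\)
\begin{equation}\label{negl}
\bar F_1(c_n-Ks_n)=o(\mu(J_n)).
\end{equation}
Put \(w_n=c_n-Ks_n\). Then \(w_n\sim u_n\) and \(u_n\le w_n+(K+1)s_n\).

Along the indices with \(s_n\le a(w_n)\), \eqref{repr} gives \(\bar F_1(w_n)=O(\bar F_1(u_n))\). This is \(o(\mu(I_n))\) by visibility, and \(\mu(I_n)\le\mu(J_n)\). Along the indices with \(s_n>a(w_n)\), \eqref{poly} gives \(\mu(J_n)\ge a(w_n)^Cu_n^{-C-\alpha-1}\), and \eqref{negl} follows from~\eqref{rapid}.

\medskip\noindent
\textbf{Step 4. Construction of the array.} By~\eqref{negl}, there is a sequence \(K_n\to\infty\) such that \(\zeta_n=\bar F_1(c_n-K_ns_n)/\mu(J_n)\to0\). For \(y\in\R\) with \(\nu\{y\}=0\), put
\[
k_n=\Bigl\lceil\frac{1}{\sqrt{\zeta_n}\,\mu(J_n)}\Bigr\rceil,\qquad M_n=c_n+s_ny,\qquad \eps_n=\frac{F_2(M_n)}{k_n\,\mu(J_n)}\le\sqrt{\zeta_n}.
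\]
These sequences satisfy~\eqref{array}, and \(N_n=1/\mu(J_n)\). For fixed \(x\) and large \(n\), we have \(B_n(c_n+s_nx)\le\sqrt{\zeta_n}+\zeta_n\). By~\eqref{pois}, the array has the limit law
\[
H^{(y)}(x)=\exp\{-\nu(x,y]\}.
\]
This is a proper distribution function, because \(\nu(-\infty,y]=\infty\). It is positive everywhere and equals \(1\) on \([y,\infty)\). In particular, it is non-degenerate.

The only member of \(\mathcal L\) whose support is bounded above and unbounded below is \(H_{\infty,\infty}\). So if (b) held, then for each such \(y\) the restriction of \(\nu\) to \((-\infty,y]\) would be a positive multiple of Lebesgue measure on some half-line \((-\infty,e_y]\). The multiple does not depend on \(y\), since any two of these half-lines overlap. The numbers \(e_y\) are unbounded above, since \(\nu(0,\infty)=\infty\). Thus \(\nu\) would be a multiple of Lebesgue measure, contrary to Step~2. \qed

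\section{Proof of Theorem~\ref{thm4}}\label{app:4}
\textbf{Step 1. The law \(F_2\).} For \(j\ge0\), let \(x_j=e^{\sqrt j}\), let \(z_j\) be the midpoint of the cell \([x_j,x_{j+1}]\), and put \(\pi_j=x_j^{-\alpha}-x_{j+1}^{-\alpha}\). Then \(\pi_j\sim\alpha x_j^{-\alpha}/(2\sqrt j)\).

A \emph{pattern} is a triple \((\gamma,K,g)\), where \(\gamma\in(0,1/\alpha)\) is rational, \(K\) is a positive integer, and \(g\) is a polynomial with rational coefficients which is positive on \([-K,K]\). Enumerate the patterns as \(P_0,P_1,\dots\). We say that the cell \(j\ge1\) \emph{carries} \(P_i=(\gamma,K,g)\) if \(j\) is an odd multiple of \(2^i\) and
\begin{equation}\label{fit}
x_j^{-1/\gamma}\int_{-K}^Kg(y)\,dy<\pi_j .
\end{equation}
Each cell carries at most one pattern. Since \(1/\gamma>\alpha\), all sufficiently large odd multiples of \(2^i\) carry \(P_i\).

If the cell \(j\) carries \((\gamma,K,g)\), put \(\sigma_j=(x_{j+1}-x_j)/(4K)\) and define \(f\) on the middle half of the cell by
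\[
f(z_j+\sigma_jy)=x_j^{-1/\gamma}g(y)/\sigma_j,\qquad|y|\le K.
\]
By~\eqref{fit}, this piece has integral less than \(\pi_j\). We can therefore extend \(f\) to a positive \(C^\infty\) function on \([1,\infty)\) whose integral over the cell \(j\) equals \(\pi_j\) for every \(j\ge0\). Let \(F_2\) have density \(f\). Then \(\bar F_2(x_j)=x_j^{-\alpha}\) and \(x_{j+1}/x_j\to1\), so \(\bar F_2(x)\sim x^{-\alpha}\).

\medskip\noindent
\textbf{Step 2. Approximation of \(H\).} Let \(\xi_K\) be the finite measure on \((-K,K]\) with
\[
\xi_K(x,K]=\min(K,-\log H(x)),\qquad -K\le x<K.
\]
By smoothing and the Weierstrass theorem, the measures \(g(y)\,dy\), with \(g\) as in Step~1, are weakly dense among the finite measures on \([-K,K]\). Choose such a polynomial \(g_K\) whose measure is within Prokhorov distance \(1/K\) of \(\xi_K\). At every continuity point \(x\) of \(H\) we then have
\begin{equation}\label{approx}
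\int_x^Kg_K(y)\,dy\to-\log H(x)\in[0,\infty]\qquad\text{as }K\to\infty.
\end{equation}

\medskip\noindent
\textbf{Step 3. The truncation levels.} By~\eqref{gam}, \(k_n\eps_n\to\infty\). Let \(j(n,K)\) be the first cell which carries \((\gamma,K,g_K)\) and satisfies \(x_j\ge(k_n\eps_n)^\gamma\). For fixed \(K\), the cells carrying this pattern have bounded gaps, so \(x_{j(n,K)}\sim(k_n\eps_n)^\gamma\). Choose \(K_n\to\infty\) so slowly that this relation remains true for \(j_n=j(n,K_n)\). Put
\[
c_n=z_{j_n},\qquad s_n=\sigma_{j_n},\qquad M_n=c_n+K_ns_n .
\]
Then \(M_n\sim(k_n\eps_n)^\gamma\) and \(N_nx_{j_n}^{-1/\gamma}\to1\). For fixed \(x\) and large \(n\),
\[
\mu_n(c_n+s_nx,M_n]=N_nx_{j_n}^{-1/\gamma}\int_x^{K_n}g_{K_n}(y)\,dy,\qquad B_n(c_n+s_nx)\le B_n(x_{j_n}).
\]
The last quantity tends to zero by \eqref{gam} and~\eqref{back}. Now \eqref{pois} and~\eqref{approx} give~\eqref{limit}. \qed

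\section{Proof of Theorem~\ref{thm5}}\label{app:rv}
Formulas \eqref{pois} and~\eqref{rv} and Lemma~\ref{lem:unif} do not use the Gumbel assumption. In place of~\eqref{back}, we now have \(B_n(b_nx)\to x^{-\alpha_1}\) for \(x>0\). Assume that \((t_n,\kappa_n,p_n)\to(t,\kappa,p)\in[0,\infty]^3\).

Let \(\min(t,\kappa)<\infty\). The mass \(\mu_n(b_nx,M_n]\) is eventually zero if \(x>t\). By~\eqref{rv}, it equals \(\kappa_n(x^{-\alpha}-t^{-\alpha}+o(1))\) if \(0<x<t\). With \(c_n=0\) and \(s_n=b_n\), we obtain the law in (i) if \(\min(t,\kappa)=0\), and the law in (ii) otherwise.

Let \(t=\kappa=\infty\). If \(p<\infty\), use~\eqref{normF}. Then \(b_n/s_n\to0\) by~\eqref{rv}, so for \(x>0\) we have \(B_n(s_nx)\to0\) and \(\mu_n(s_nx,M_n]\to(x^{-\alpha}-p)_+\). If \(p=\infty\), the argument of Step~3(b) in Appendix~\ref{app:2}, with \(z=0\), gives \(s_n=o(M_n)\) and \(\mu_n(M_n+s_nx,M_n]\to(-x)_+\). Also \(B_n(M_n+s_nx)\le B_n(M_n/2)\to0\). In both cases the limit is \(H_{p,\infty}\).

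These laws have pairwise different types. The law in (i) and the laws in (ii) with \(t<\infty\) equal \(\exp\{-x^{-\alpha_1}\}\) on a right half-line, so an affine map between two of them is the identity. The laws in (ii) with \(t=\infty\), and \(H_{0,\infty}\), have tail index \(\alpha\ne\alpha_1\) and left endpoint \(0\). The behaviour of \(-\log H\) at \(0\) separates \(H_{0,\infty}\) from the others, and it forces an affine map between two of the others to be the identity. The laws \(H_{p,\infty}\) with \(p>0\) are bounded above and are covered by Lemma~\ref{lem:types}. The reduction in Appendix~\ref{app:aux} gives the criterion.

If~\eqref{S} fails, repeat the argument of Appendix~\ref{app:3}. The Gumbel assumption was used there only to prove~\eqref{negl}, which now follows from \(\bar F_1(c_n-Ks_n)\sim\bar F_1(u_n)=o(\mu(I_n))\). In the present list, too, \(H_{\infty,\infty}\) is the only law whose support is bounded above and unbounded below. Hence some \(H^{(y)}\) has none of the listed types. \qed

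\begin{thebibliography}{99}
\bibitem{BFG} Beirlant, J., Fraga Alves, I., Gomes, I. (2016). Tail fitting for truncated and non-truncated Pareto-type distributions. \emph{Extremes} 19, 429--462.
\bibitem{BFR} Beirlant, J., Fraga Alves, I., Reynkens, T. (2017). Fitting tails affected by truncation. \emph{Electron. J. Statist.} 11; arXiv:1606.02090.
\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{CZ} Cao, W., Zhang, Z. (2021). New extreme value theory for maxima of maxima. \emph{Stat. Theory Relat. Fields} 5, 232--252.
\bibitem{Car} Carleson, L. (1967). On mappings, conformal at the boundary. \emph{J. Analyse Math.} 19, 1--13.
\bibitem{CS} Chakrabarty, A., Samorodnitsky, G. (2012). Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? \emph{Stoch. Models} 28, 109--143.
\bibitem{EKM} Embrechts, P., Kl\"uppelberg, C., Mikosch, T. (1997). \emph{Modelling Extremal Events for Insurance and Finance}. Springer.
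\bibitem{GS} Gardiner, F.P., Sullivan, D.P. (1992). Symmetric structures on a closed curve. \emph{Amer. J. Math.} 114, 683--736.
\bibitem{GM} Grabchak, M., Molchanov, S. (2015). Limit theorems and phase transitions for two models of summation of independent identically distributed random variables with a parameter. \emph{Theory Probab. Appl.} 59, 222--243.
\bibitem{Gr} Green, R.F. (1976). Partial attraction of maxima. \emph{J. Appl. Probab.} 13, 159--163.
\bibitem{Hu} Hu, K., Wang, K., Constantinescu, C., Zhang, Z., Ling, C. (2023). Extreme limit theory of competing risks under power normalization. arXiv:2305.02742.
\bibitem{ON} O'Neil, T. (1995). A measure with a large set of tangent measures. \emph{Proc. Amer. Math. Soc.} 123, 2217--2220.
\bibitem{P17} Panov, V. (2017). Limit theorems for sums of random variables with mixture distribution. \emph{Statist. Probab. Lett.} 129, 379--386.
\bibitem{PM} Panov, V., Morozova, E. (2021). Extreme value analysis for mixture models with heavy-tailed impurity. arXiv:2103.07689.
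\bibitem{Pr} Preiss, D. (1987). Geometry of measures in \(\R^n\): distribution, rectifiability, and densities. \emph{Ann. of Math.} 125, 537--643.
\end{thebibliography}
\end{document}
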